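# The Price of a Total Variation Adversary in Quickest Detection with Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift appears at a random time in a fractional Brownian motion, and an adversary adds to the observation a path of limited total variation. We determine the minimax Bayes risk to first order as the noise level and the budget tend to zero at arbitrary rates. The result covers every Hurst index $H$ and four adversaries, which differ in what they know. If the adversary knows neither the change-point nor the noise, robustness is free up to a critical budget and costly beyond it. For the other adversaries, a small relative budget $\varepsilon$ raises the risk by a fraction of order $\varepsilon$ when $H\le 1/2$ and of order $\varepsilon^{2-2H}$ when $H>1/2$, with explicit constants. Foreseeing the noise is no better than watching it, at every budget, if and only if $H=1/2$.

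## 1. Introduction

### 1.1. Quickest detection with fractional noise

In Shiryaev's disorder problem [15], a noisy path acquires a drift at an unobserved time $\theta$, and an alarm time $\tau$ is chosen to minimize $\mathbb P(\tau<\theta)+c\,\mathbb E(\tau-\theta)^+$. We consider the model
$$X_t=\sigma B_t+r(t-\theta)^+,\qquad 0\le t\le T,$$
where $r>0$ and $B$ is a standard fractional Brownian motion with Hurst index $H\in(0,1)$. No explicit optimal rule is known for $H\neq1/2$. CUSUM is optimal under Lorden's criterion for a special nonlinear drift [6], and an interval criterion has recently been treated numerically [12].

### 1.2. Adversarial path perturbations

In their work on signature stopping rules, Wang and Chakraborty [18, Section 6.7] let an adversary replace $X$ by $Z=X+w$. They pose the problem
$$\inf_\tau\ \sup_{\|w\|_{\mathrm{TV}}\le C_{\mathrm{TV}}}\ \Big\{\mathbb P^w(\tau<\theta)+c\,\mathbb E^w(\tau-\theta)^+\Big\}\tag{1.1}$$
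and train detectors for it numerically. Their theory removes the supremum when a least favorable model exists, but does not estimate the value of (1.1).

We ask how much delay a given budget buys. Since $w$ is deterministic in (1.1), we also ask what the adversary would gain by knowing $\theta$, by watching the noise, or by foreseeing it.

### 1.3. Robust and adversarial detection

Robust quickest detection usually rests on least favorable distributions [17]. Other adversarial models involve corrupted sensors [8], contaminated samples [16], or a covertly chosen post-change law [14]. A total variation budget behaves differently because it is exhausted by use. The adversary must decide where to spend it, so its information matters.

Several of our tools are borrowed. Separating convex sets of Gaussian means by linear statistics goes back to Burnashev [4]; see [5] for change detection and [1] for adversarial classification. Window-limited scans and change-of-measure lower bounds are due to Lai [9] and were extended to nonlinear information growth in [10]. The comparison of oblivious, causal and omniscient adversaries, and the idea of waiting before pushing, come from coding theory [7]. To our knowledge, the asymptotic value of (1.1) has not been determined before, even for Brownian motion.

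### 1.4. Contribution

Without an adversary, the optimal risk is asymptotic to $cD$, where $D$ is the time scale defined in (3.1). Put $\varepsilon=C_{\mathrm{TV}}/(rD)$.

(i) *Minimax risk.* For each of four adversaries, the risk is asymptotic to $cD\,\varphi(\varepsilon)$, where $\varphi$ is the value of a deterministic variational problem (Theorem 3.3).

(ii) *A free budget.* In (1.1), the adversary has no first-order effect exactly when $\varepsilon\le\varepsilon_H$. Here $\varepsilon_H>0$ for all $H$, and $\varepsilon_{1/2}=1-1/\sqrt2$ (Corollary 3.4).

(iii) *Detectors.* The minimax risk is approached by half-space rules in the signature of a sliding window, at a truncation level independent of $\sigma$ (Proposition 4.1 and Remark 4.2).

(iv) *A transition at $H=1/2$.* We compute the price of a small budget for the three stronger adversaries. Both its exponent and the value of watching the noise change at $H=1/2$ (Theorem 6.1).

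### 1.5. Structure of the paper

Section 2 collects the fractional calculus we need. Section 3 states the main theorem and its first consequences. Section 4 constructs the detectors and Section 5 the attacks. Section 6 treats small budgets, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and a function is identified with the measure having it as density. We set
$$\beta=\tfrac12-H,\qquad n_H=\sqrt{2-2H}\;\Gamma(\tfrac32-H),\qquad q_H=\frac1{n_H^2\,\Gamma(2H+1)\sin\pi H}.$$

### 2.1. Whitening and filters

Consider the fractional integral of order $\beta$ and its adjoint, normalized as
$$Af(t)=\sqrt{2-2H}\,\frac{d}{dt}\int_{-\infty}^t(t-u)^\beta f(u)\,du,\qquad A^*\psi(t)=-\sqrt{2-2H}\int_t^\infty(u-t)^\beta\psi'(u)\,du .$$
Their Fourier multipliers are $n_H(\pm i\xi)^{-\beta}$. For $\psi\in C_c^\infty$, the function $A^*\psi$ is smooth and vanishes to the right of $\operatorname{supp}\psi$. It and its derivative are $O(|t|^{\beta-1})$ at $-\infty$.

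For a finite signed measure $\mu$, let $A\mu$ be the distribution $\psi\mapsto\int A^*\psi\,d\mu$. Its restriction to $(-\infty,x)$ depends only on that of $\mu$. The same definition applies to Lebesgue measure $\lambda$ on $(0,\infty)$, and gives $A\lambda(t)=\sqrt{2-2H}\,t^\beta\mathbf 1_{\{t>0\}}$.

A *filter* is a compactly supported, piecewise $C^1$ function $k$. The function $\psi_k=(A^*)^{-1}k$ lies in $L^2$ and vanishes to the right of $\operatorname{supp}k$. By the Mandelbrot–Van Ness representation [11, 13], $B$ can be built from a two-sided Brownian motion $W$ so that
$$\int k\,dB=q_H^{-1/2}\int\psi_k\,dW\qquad\text{for every filter }k.\tag{2.1}$$
Cutting $\lambda$ off beyond $\operatorname{supp}k$ and applying Parseval's identity gives
$$\langle\psi_k,A(\lambda-f)\rangle=\int k\,d(\lambda-f),\qquad f\in C_c^\infty.\tag{2.2}$$
We also use the elementary bounds
$$\int|\xi|^{2p}|\hat h|^2\,d\xi\lesssim\begin{cases}\|h\|^2+\|h'\|^2,&0\le p<1/2,\\ \|h\|_{L^1}^2+\|h\|^2,&-1/2<p<0.\end{cases}\tag{2.3}$$

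**Lemma 2.1.** *For $\psi\in C_c^\infty((-\infty,x))$ and $\delta>0$, there is $k\in C_c^\infty((-\infty,x))$ with $\|k-A^*\psi\|_\infty\le\delta$ and $\|\psi_k-\psi\|\le\delta$.*

*Proof.* Cut $A^*\psi$ off smoothly far to the left. As the cutoff recedes, the discarded part and its derivative tend to zero uniformly and in $L^2$. If $\beta<0$, they also tend to zero in $L^1$. Apply (2.3) with $p=\beta$. ∎

### 2.2. The energy of a perturbed drift

Let $\mathcal M_\varepsilon$ be the set of signed measures on $\mathbb R$ of total variation at most $\varepsilon$. It is weak-* compact in $C_0(\mathbb R)^*$. For $-\infty\le y\le x$, define
$$E_{y,x}(\mu)=\|A(\lambda-\mu)\|_{L^2(y,x)}^2\in[0,\infty],\qquad E_x=E_{-\infty,x}.$$
These functionals are weak-* lower semicontinuous, and $E_x(0)=x^{2-2H}$. The *dilation* $\mu^z(S)=z\mu(S/z)$ multiplies total variation by $z$ and fixes $\lambda$. Hence
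$$E_{zy,zx}(\mu^z)=z^{2-2H}E_{y,x}(\mu).\tag{2.4}$$

**Lemma 2.2.** *Let $\mu_0,\mu_1\in\mathcal M_\varepsilon$ and $E_x(\mu_0+\mu_1)<\infty$. There are $f_0,f_1\in C_c^\infty\cap\mathcal M_\varepsilon$ with $A(f_0+f_1)$ arbitrarily close to $A(\mu_0+\mu_1)$ in $L^2(-\infty,x)$. Each $f_i$ vanishes on every half-line $(-\infty,y)$ on which $\mu_i$ vanishes.*

*Proof.* Convolve both measures with a smooth probability density supported in $(0,\delta)$. This operation commutes with $A$, moves mass only to the right, and does not increase total variation. As $\delta\to0$, it converges strongly to the identity on $L^2(-\infty,x)$. The resulting densities and their derivatives lie in $L^1\cap L^2$. They can therefore be cut off at infinity, by (2.3) with $p=-\beta$. ∎

**Lemma 2.3.** *The function $\rho(\varepsilon)=\min_{\mu\in\mathcal M_\varepsilon}E_1(\mu)$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$. On this interval,*
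$$(1-\varepsilon)^2/q_H\le\rho(\varepsilon)\le(1-\varepsilon)^2.\tag{2.5}$$

*Proof.* The choice $\mu=\varepsilon\mathbf 1_{(0,1)}$ gives the upper bound. For $k=\mathbf 1_{(0,1)}$, equation (2.1) gives $\|\psi_k\|^2=q_H$. Then (2.2) yields $1-\varepsilon\le\sqrt{q_HE_1(f)}$ for $f\in C_c^\infty\cap\mathcal M_\varepsilon$, and Lemma 2.2 gives the lower bound.

The function $\sqrt\rho$ is convex, positive on $[0,1)$ and zero on $[1,\infty)$. This implies strict decrease on $[0,1]$ and continuity away from $0$. Continuity at $0$ follows from the lower semicontinuity of $E_1$. ∎

By (2.4), the minimum of $E_x$ over $\mathcal M_\varepsilon$ is $x^{2-2H}\rho(\varepsilon/x)$. For $b>0$, we write $x_b(\varepsilon)$ for the unique $x>\varepsilon$ at which this minimum equals $b$.

## 3. Quickest detection under a total variation budget

### 3.1. Problem setup

The change-point $\theta$ is independent of $B$ and has an absolutely continuous law $\nu$ on $[0,T]$. As in [18, Example 3.9], the same noise drives both regimes. We observe
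$$Z_t=\sigma B_t+r(t-\theta)^++w_t,$$
where the *attack* $w$ is càdlàg, $w_0=0$, and $\|w\|_{\mathrm{TV};[0,T]}\le C_{\mathrm{TV}}$. There are four increasing classes $\mathsf a$ of attacks:

- *blind* ($\mathsf{bl}$): $w$ is deterministic;
- *informed* ($\mathsf{in}$): $w$ is a measurable function of $\theta$;
- *causal* ($\mathsf{ca}$): $w_t$ is a measurable function of $\theta$ and $B|_{[0,t]}$;
- *clairvoyant* ($\mathsf{cl}$): $w$ is a measurable function of $\theta$ and $B|_{[0,T]}$.

A *detector* is a stopping time $\tau=\tau(Z)\le T$ of the observed path. It may use private randomization, which no adversary sees. The loss $Y_\tau$ is either of the two in [18]:
$$\mathbf 1_{\{\tau<\theta\}}+c(\tau-\theta)^+\qquad\text{or}\qquad c'(\theta-\tau)^++c(\tau-\theta)^+,\qquad c,c'>0.$$
The minimax risk is
$$J_{\mathsf a}(\sigma,C_{\mathrm{TV}})=\inf_\tau\sup_{w\in\mathsf a}\mathbb E[Y_\tau].$$
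Problem (1.1) is $J_{\mathsf{bl}}$ with the first loss. All parameters other than $\sigma$ and $C_{\mathrm{TV}}$ are fixed. Define $D=D(\sigma)\in(0,1)$ and $\Lambda$ by
$$q_H\,r^2D^{2-2H}=4\sigma^2\Lambda,\qquad\Lambda=\log(1/D).\tag{3.1}$$
Then $D\to0$ as $\sigma\to0$.

### 3.2. The minimax risk

We now measure time in units of $D$ and displacement in units of $rD$.

**Definition 3.1.** A *plan* with horizon $x>0$ and budget $\varepsilon$ is a triple $(\mu_0,\mu_1,y)\in\mathcal M_\varepsilon\times\mathcal M_\varepsilon\times[-\infty,x]$. It is *deceptive* if
$$E_x(\mu_0+\mu_1)\le1\qquad\text{and}\qquad E_{y,x}(\mu_0+\mu_1)\le\tfrac12.\tag{3.2}$$
It is *admissible*

- for $\mathsf{cl}$, always;
- for $\mathsf{ca}$, if $\mu_0$ vanishes on $(-\infty,y)$;
- for $\mathsf{in}$, if $\mu_0=0$ or $y=-\infty$;
- for $\mathsf{bl}$, if it is admissible for $\mathsf{in}$ and $\mu_1=0$.

Let $\varphi_{\mathsf a}(\varepsilon)$ be the supremum of the horizons of admissible deceptive plans.

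The meaning of the definition is as follows. The adversary can subtract $\mu_1$ from a true change or add $\mu_0$ to pure noise. The two observations agree if the noise supplies the difference $\lambda-\mu_0-\mu_1$. For a difference of energy $E$, this has probability about $D^{2E}$. There are about $1/D$ windows, and false alarms matter once their probability exceeds $D$, which explains the first inequality in (3.2). At time $y$ the adversary must commit to one window. The remaining fluctuation then has only one chance to occur, which explains the second.

**Lemma 3.2.**

*(i) If $0<x<\varphi_{\mathsf a}(\varepsilon)$, there is an admissible plan $(f_0,f_1,y)$ with horizon $x$ and $f_0,f_1\in C_c^\infty$ for which both inequalities in (3.2) are strict.*

*(ii) We have $\varphi_{\mathsf{bl}}\le\varphi_{\mathsf{in}}\le\varphi_{\mathsf{ca}}\le\varphi_{\mathsf{cl}}$, and*
$$\varphi_{\mathsf{bl}}(\varepsilon)=\max\{1,x_{1/2}(\varepsilon)\},\quad\varphi_{\mathsf{in}}(\varepsilon)=\max\{x_1(\varepsilon),x_{1/2}(2\varepsilon)\},\quad\varphi_{\mathsf{cl}}(\varepsilon)=x_1(2\varepsilon).$$

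*(iii) Each $\varphi_{\mathsf a}$ is continuous and nondecreasing, with $\varphi_{\mathsf a}(0)=1$. As $\varepsilon\to\infty$, $\varphi_{\mathsf{bl}}(\varepsilon)\sim\varepsilon$, and the other three are asymptotic to $2\varepsilon$.*

*Proof.* (i) Take an admissible deceptive plan with a horizon larger than $x$ and dilate it to horizon $x$. By (2.4), both inequalities become strict. Then apply Lemma 2.2.

(ii) The sets of admissible plans are nested. If $y=x$, only the first inequality in (3.2) matters, and if $y=-\infty$, only the second does. The formulas follow because $\mathcal M_\varepsilon+\mathcal M_\varepsilon=\mathcal M_{2\varepsilon}$.

(iii) Monotonicity is clear. Dilation gives $\varphi_{\mathsf a}(z\varepsilon)\ge z\varphi_{\mathsf a}(\varepsilon)$ for $0<z<1$, so $\varphi_{\mathsf a}$ is continuous on $(0,\infty)$. At zero, use $1\le\varphi_{\mathsf a}(\varepsilon)\le x_1(2\varepsilon)\to1$. Finally, (2.5) shows that $x=x_b(\varepsilon)$ satisfies $0<x-\varepsilon\le\sqrt{bq_H}\,x^H$. Thus $x_b(\varepsilon)\sim\varepsilon$. ∎

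**Theorem 3.3.** *Let $H\in(0,1)$ and $\mathsf a\in\{\mathsf{bl},\mathsf{in},\mathsf{ca},\mathsf{cl}\}$. If $\sigma\to0$ and $C_{\mathrm{TV}}\to0$ in any manner, then, for either loss,*
$$J_{\mathsf a}(\sigma,C_{\mathrm{TV}})\sim c\,D\,\varphi_{\mathsf a}\!\left(\frac{C_{\mathrm{TV}}}{rD}\right).$$

*Proof.* By passing to subsequences, assume that $C_{\mathrm{TV}}/(rD)$ converges in $[0,\infty]$. If the limit is finite, combine Propositions 4.1 and 5.1 with the continuity of $\varphi_{\mathsf a}$ and the monotonicity of $J_{\mathsf a}$ in the budget. If it is infinite, use Proposition 5.2 and Lemma 3.2(iii). ∎

### 3.3. The free budget and examples

**Corollary 3.4.** *Let $\varepsilon_H>0$ solve $\rho(\varepsilon_H)=1/2$. Then*
$$J_{\mathsf{bl}}(\sigma,\varepsilon rD)\sim J_{\mathsf{bl}}(\sigma,0)\quad\text{if and only if}\quad\varepsilon\le\varepsilon_H,$$
*and $1-\sqrt{q_H/2}\le\varepsilon_H\le1-1/\sqrt2$. For the other three adversaries, every $\varepsilon>0$ increases the risk at first order.*

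*Proof.* We have $x_{1/2}(\varepsilon)\le1$ exactly when $\rho(\varepsilon)\ge1/2$. Also, $x_1(\varepsilon)>1$ for $\varepsilon>0$. Apply Theorem 3.3, Lemma 3.2(ii) and (2.5). ∎

For $H=0.35$, the value used in the experiments of [18], these bounds give $0.26<\varepsilon_H<0.30$.

**Remark 3.5.** A known deterministic attack can be subtracted from the observation. Every single model in (1.1) therefore has optimal risk $J_{\mathsf{bl}}(\sigma,0)$. It follows that the least favorable model property of [18, Assumption 5.1] fails for (1.1) when $\varepsilon>\varepsilon_H$ and $\sigma$ is small. It holds to first order when $\varepsilon\le\varepsilon_H$.

**Example 3.6.** For $H=1/2$, the operator $A$ is the identity and $q_H=1$. Thus $\rho(\varepsilon)=(1-\varepsilon)^2$ on $[0,1]$, and
$$\varepsilon_{1/2}=1-1/\sqrt2,\qquad x_b(\varepsilon)=\varepsilon+\frac b2+\sqrt{b\varepsilon+\frac{b^2}4}.$$
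Moreover, $\varphi_{\mathsf{ca}}=\varphi_{\mathsf{cl}}$. Indeed, for $x=x_1(2\varepsilon)$, the plan
$$y=\frac x2,\qquad\mu_1=\frac{2\varepsilon}x\mathbf 1_{(0,y)},\qquad\mu_0=\frac{2\varepsilon}x\mathbf 1_{(y,x)}$$
is deceptive and admissible for $\mathsf{ca}$. At the critical budget, the four adversaries multiply the risk by $1$, about $1.53$, $2$ and $2$, respectively.

## 4. Detector based on sliding windows

In this section, $C_{\mathrm{TV}}=\varepsilon rD$ with $\varepsilon\ge0$ fixed.

### 4.1. Local statistics

For a time $s$, a filter $k$ whose window lies in $[0,T]$, and $\psi\in L^2$, put
$$S_s(k)=\frac1{rD}\int k\Big(\frac{t-s}D\Big)dZ_t,\qquad\xi_s(\psi)=\frac1{\sqrt{4\Lambda D}}\int\psi\Big(\frac{t-s}D\Big)dW_t .$$
Let $\omega_s\in\mathcal M_\varepsilon$ be the image of $dw/(rD)$ under $t\mapsto(t-s)/D$. By scaling, (2.1) and (3.1),
$$S_s(k)=\xi_s(\psi_k)+\int_{(\theta-s)/D}^\infty k(u)\,du+\int k\,d\omega_s.\tag{4.1}$$
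The variable $\xi_s(\psi)$ is centered Gaussian with variance $\|\psi\|^2/(4\Lambda)$. Hence
$$\mathbb P\big(\xi_s(\psi)>b\|\psi\|\big)\le D^{2b^2},\qquad b\ge0.\tag{4.2}$$

### 4.2. Statistical guarantees

**Proposition 4.1.** $\displaystyle\limsup_{\sigma\to0}J_{\mathsf a}(\sigma,\varepsilon rD)/(cD)\le\varphi_{\mathsf a}(\varepsilon)$.

*Proof.* Fix $x>\varphi_{\mathsf a}(\varepsilon)$. Let $\mathcal N=\{0\}$ if $\mathsf a=\mathsf{bl}$, and $\mathcal N=\mathcal M_\varepsilon$ otherwise. All estimates below are uniform over attacks in the class.

*Step 1: finitely many tests.* We claim that each pair $(\mu_0,\mu_1)\in\mathcal M_\varepsilon\times\mathcal N$ admits a unit vector $\psi\in C_c^\infty((-\infty,x))$, a level $b\in\{1,2^{-1/2}\}$ and $\kappa>0$ such that
$$\int A^*\psi\,d(\lambda-\mu_0-\mu_1)>b+4\kappa.\tag{4.3}$$
When $b=2^{-1/2}$, we claim in addition that $\mathsf a\ne\mathsf{cl}$ and that some $\chi\in C_c(\mathbb R)$ satisfies
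$$\int\chi\,d\mu_0>\kappa,\tag{4.4}$$
with $\operatorname{supp}\chi$ to the left of $\operatorname{supp}\psi$ if $\mathsf a=\mathsf{ca}$.

If $E_x(\mu_0+\mu_1)>1$, duality in $L^2$ gives (4.3) with $b=1$. Suppose instead that $E_x(\mu_0+\mu_1)\le1$. No admissible plan with horizon $x$ is deceptive. Considering $y=x$, we see that $\mathsf a\neq\mathsf{cl}$ and that $\mu_0$ does not vanish on $(-\infty,x)$.

For $\mathsf{bl}$ and $\mathsf{in}$, the choice $y=-\infty$ now gives $E_x(\mu_0+\mu_1)>1/2$, and the claim follows. For $\mathsf{ca}$, the choice $y=\inf\operatorname{supp}\mu_0$ gives $E_{y,x}(\mu_0+\mu_1)>1/2$. This remains true with $y$ replaced by some $y'\in(y,x)$. Take $\psi$ supported in $(y',x)$ and $\chi$ supported in $(-\infty,y')$. The claim is proved.

Conditions (4.3) and (4.4) are weak-* open. By compactness, finitely many tests $(\psi_j,b_j,\chi_j)$ and a single $\kappa>0$ serve all pairs. Lemma 2.1 provides $k_j\in C_c^\infty((-\infty,x))$ with
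$$(x+2\varepsilon)\|k_j-A^*\psi_j\|_\infty\le\kappa,\qquad\|\psi_{k_j}-\psi_j\|\le\kappa/2.\tag{4.5}$$
Choose $K>0$ so that all $k_j$ are supported in $[-K,x]$.

*Step 2: the rule.* Consider the compact set
$$\Sigma=\Big\{\Big(\int k_j\,d(\lambda-\mu_1)\Big)_j:\mu_1\in\mathcal N\Big\}.$$
Let $s$ range over the points of $(D/\Lambda)\mathbb Z$ with $[s-KD,s+xD]\subset[0,T]$. The *main test* fires at time $s+xD$ if $(S_s(k_j))_j$ is within $\kappa$ of $\Sigma$ in the maximum norm.

The *backup test* divides time into blocks of length $MD$, where $M>4\varepsilon$ is a constant. It fires at the end of any block over which $Z$ increases by at least $rMD/2$. Let $\tau$ be the first firing of either test, capped at $T$.

The increment of $\sigma B$ over a block has standard deviation $rDM^H\sqrt{q_H/(4\Lambda)}$. For large $M$, it exceeds $rMD/4$ in absolute value with probability $O(D^3)$. Outside an event of probability $O(D^2)$, the backup test therefore does not fire before $\theta$, and $\tau\le\theta+2MD$.

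*Step 3: false alarms.* The grid has $O(\Lambda/D)$ points. For any fixed $\chi\in C_c(\mathbb R)$, each time belongs to $O(\Lambda)$ of the windows $s+D\operatorname{supp}\chi$. The budget constraint thus gives, pathwise,
$$\sum_s\Big|\int\chi\,d\omega_s\Big|=O(\Lambda).\tag{4.6}$$

Suppose the main test fires at $s+xD<\theta$, and let $\mu_1\in\mathcal N$ represent a nearest point of $\Sigma$. Apply Step 1 to $(\omega_s,\mu_1)$. By (4.1), (4.3) and (4.5), some $j$ satisfies
$$\xi_s(\psi_{k_j})>b_j+2\kappa,$$
and also $\int\chi_j\,d\omega_s>\kappa$ if $b_j=2^{-1/2}$.

By (4.2) and (4.5), the event $\xi_s(\psi_{k_j}-\psi_j)>\kappa$ has probability at most $D^8$. These events are negligible even after summing over $s$ and $j$. We may therefore assume that $\xi_s(\psi_j)>b_j+\kappa$.

If $b_j=1$, the probability that this happens for some $s$ is
$$O(\Lambda/D)\,D^{2(1+\kappa)^2}=o(D).$$

If $b_j=2^{-1/2}$, then $\int\chi_j\,d\omega_s$ is independent of $\xi_s(\psi_j)$. For blind and informed attacks this is immediate. For causal attacks, the integral depends only on $\theta$ and on increments of $W$ that precede those used by $\xi_s(\psi_j)$. By (4.6), the total probability is at most
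$$D^{2(2^{-1/2}+\kappa)^2}\sum_s\mathbb P\Big(\int\chi_j\,d\omega_s>\kappa\Big)=O(\Lambda)\,D^{2(2^{-1/2}+\kappa)^2}=o(D).$$
Hence $\mathbb P(\tau<\theta)=o(D)$, and the cost of early stopping is $o(D)$ under either loss.

*Step 4: delay.* Let $s$ be the first point of $(D/\Lambda)\mathbb Z$ after $\theta$. With probability tending to one, its window lies in $[0,T]$ and $|\xi_s(\psi_{k_j})|\le\kappa/4$ for all $j$. On this event, (4.1) gives
$$\Big|S_s(k_j)-\int k_j\,d(\lambda+\omega_s)\Big|\le\kappa/4+O(1/\Lambda).$$
If $\mathsf a\ne\mathsf{bl}$, then $-\omega_s\in\mathcal N$. If $\mathsf a=\mathsf{bl}$, then (4.6) shows that $\max_j|\int k_j\,d\omega_s|>\kappa/4$ for only $O(\Lambda)$ deterministic grid points. The corresponding values of $\theta$ have Lebesgue measure $O(D)$, and hence $\nu$-measure $o(1)$.

In all cases, $(S_s(k_j))_j$ is within $2\kappa/3$ of $\Sigma$ with probability tending to one. Therefore
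$$\mathbb E(\tau-\theta)^+\le(x+1/\Lambda)D+o(1)\cdot2MD+O(D^2).$$
Let $x\downarrow\varphi_{\mathsf a}(\varepsilon)$. ∎

**Remark 4.2.** For continuous observations, the main test can be made a signature half-space rule. First replace each $k_j$ by a polynomial on $[-K,x]$, extended by zero. If (4.5) holds with strict inequalities, a close enough $C^1$ approximation preserves it, because the Fourier transform of the error is at most a small multiple of $(1+|\xi|)^{-1}$. Each $S_s(k_j)$ is then linear in the signature of $(t,Z_t)$ over the window.

The proof uses only that the test fires within distance $2\kappa/3$ of $\Sigma$ and does not fire beyond distance $\kappa$. Some set $\{\Pi\ge1\}$ with $\Pi$ a polynomial has both properties. To find it, approximate a bump function on a large ball and subtract a high even power of a rescaled Euclidean norm. By the shuffle identity, $\Pi((S_s(k_j))_j)$ is a linear functional of the window's signature, at a level independent of $\sigma$. The backup test uses only level one.

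## 5. Optimal attacks

Fix $0<t_0<t_1<t_2<T$ with $\nu((t_2,T])>0$, and put $I=[t_0,t_1]$. These times can be chosen with $\nu(I)$ arbitrarily close to one.

Let $\tau$ be a detector with worst-case risk $\mathcal R$. On $\{\theta>t_2\}$, the observation equals $\sigma B+w$ up to time $t_2$. Hence every attack in the class that does not depend on $\theta$ satisfies
$$\mathbb P\big(\tau(\sigma B+w)\le t_2\big)\le\mathcal R/c_0.\tag{5.1}$$
Here $c_0>0$ is $\nu((t_2,T])$ or $c'\,\mathbb E(\theta-t_2)^+$, according to the loss. By conditioning, (5.1) also holds for attacks that use independent coin tosses.

### 5.1. Budgets of order $rD$

**Proposition 5.1.** *For each $\varepsilon\ge0$,* $\displaystyle\liminf_{\sigma\to0}J_{\mathsf a}(\sigma,\varepsilon rD)/(cD)\ge\varphi_{\mathsf a}(\varepsilon)$.

*Proof.* It suffices to consider detectors with $\mathcal R=O(D)$. Fix $0<x<\varphi_{\mathsf a}(\varepsilon)$ and take $(f_0,f_1,y)$ from Lemma 3.2(i). For $s\in I$ and small $D$, define
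$$w_s^i(t)=rD\int_{-\infty}^{(t-s)/D}f_i(u)\,du,\qquad p(s)=\mathbb P\big(\tau(\sigma B+r(\cdot-s)^+-w_s^1)\le s+xD\big).$$
We will prove that
$$\int_Ip(s)\,ds\to0.\tag{5.2}$$
This is enough. The attack $-w^1_\theta\mathbf 1_{\{\theta\in I\}}$ belongs to the class, and it is zero in the blind case. By (5.2) and absolute continuity, it causes mean delay at least $xD(\nu(I)-o(1))$. We then let $\nu(I)\uparrow1$ and $x\uparrow\varphi_{\mathsf a}(\varepsilon)$.

*Step 1: a trigger.* Put
$$g=A(\lambda-f_0-f_1)\mathbf 1_{(-\infty,x)},\qquad E=\|g\|^2,\qquad a=\|g\mathbf 1_{(-\infty,y)}\|.$$
Then $E<1$ and $E-a^2<1/2$. Choose $a'\in(0,a)$, or $a'=0$ if $a=0$, together with $\delta>0$, so that
$$\eta:=\max\{2E-1+\delta,\ 2(E-a'^2)+2\delta\}<1.$$

If $a>0$, Lemma 2.1 gives $k\in C_c^\infty((-\infty,y))$ with $\|\psi_k\|=1$ and $\langle\psi_k,g\rangle>a'$. Let $U_s=\{\xi_s(\psi_k)>a'\}$. By (2.1), this event is determined by $B|_{[0,s+yD]}$ when $D$ is small. If $a=0$, let $U_s$ be the sure event. In both cases, $\mathbb P(U_s)\le D^{2a'^2}$.

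*Step 2: the attack.* Suppose that (5.2) fails along a sequence. Choose $K>0$ with $\operatorname{supp}g\subset[-K,x]$. Averaging over translations, we find an arithmetic progression $\mathcal S\subset I$ of step $(K+x)D$ such that
$$\sum_{s\in\mathcal S}p(s)\gtrsim1/D.\tag{5.3}$$
At each $s\in\mathcal S$, toss an independent coin with success probability $\pi_D=\min\{1,D^{1+\delta-2a'^2}\}$. Call $s$ *accepted* if its coin succeeds and $U_s$ occurs. Each site is accepted with probability at most $D^{1+\delta}$. Use the attack $w=w_s^0$ for the first accepted site $s$, and $w=0$ if there is none.

Given the coins, this attack belongs to $\mathsf a$. For $\mathsf{cl}$ there is nothing to check. For $\mathsf{ca}$, the path $w_s^0$ vanishes until time $s+yD$. For $\mathsf{bl}$ and $\mathsf{in}$, either $f_0=0$ and the attack is zero, or $y=-\infty$ and it ignores the noise.

*Step 3: change of measure.* Let $Q_s$ have density
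$$L_s=\exp\big(4\Lambda\,\xi_s(g)-2\Lambda E\big).$$
Under $Q_s$, each $\xi_s(\psi)$ is shifted by $\langle\psi,g\rangle$. Apply (2.2) to indicator filters. We find that on $[0,s+xD]$, the path $\sigma B$ is shifted by $r(\cdot-s)^+-w_s^0-w_s^1$. Hence the event
$$F_s=\{\tau(\sigma B+w_s^0)\le s+xD\}$$
has $Q_s(F_s)=p(s)$.

Let $O_s$ be the event that no site before $s$ is accepted. It is determined before the shift begins, so $Q_s(O_s)=1-O(D^\delta)$. We also have $Q_s(U_s)\to1$. Finally, $\log L_s$ has mean $2\Lambda E$ and variance $4\Lambda E$ under $Q_s$, so $Q_s(L_s\le D^{-2E-\delta})\to1$. These estimates are uniform in $s$.

Summing over the first accepted site and using (5.3), we obtain
$$\begin{aligned}\mathbb P\big(\tau(\sigma B+w)\le t_2\big)&\ge\pi_D\sum_{s\in\mathcal S}\mathbb P(O_s\cap U_s\cap F_s)\\&\ge\pi_D\,D^{2E+\delta}\sum_{s\in\mathcal S}\big(p(s)-o(1)\big)\ \gtrsim\ D^{\eta}.\end{aligned}$$
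Since $\eta<1$ and $\mathcal R=O(D)$, this contradicts (5.1). ∎

### 5.2. Larger budgets

When the budget is much larger than $rD$, the noise no longer affects the leading term.

**Proposition 5.2.** *Let $d=C_{\mathrm{TV}}/r\to0$ and $d/D\to\infty$. Then $J_{\mathsf{bl}}\sim cd$, and $J_{\mathsf a}\sim2cd$ for $\mathsf a\neq\mathsf{bl}$.*

*Proof.* Fix $\delta\in(0,1/2)$. Consider the windows of lengths $(1+2\delta)d$ and $(2+2\delta)d$ that start on the grid $\delta d\,\mathbb Z$. Stop at the end of the first window over which $Z$ increases by at least $(1+\delta)C_{\mathrm{TV}}$, or at $T$.

Since $d/D\to\infty$, all the corresponding noise increments are at most $\delta C_{\mathrm{TV}}/2$ in absolute value, outside an event of probability $O(D^2)$. Off that event there is no false alarm, and the delay is at most $(2+3\delta)d$. The delay is at most $(1+3\delta)d$ unless $w$ has variation above $\delta C_{\mathrm{TV}}/2$ in the first short window after $\theta$. A deterministic $w$ has $O(1)$ such windows, and these concern a set of $\theta$ of probability $o(1)$. This proves the upper bounds.

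For the lower bounds, we may assume that $\mathcal R\to0$. Let $h_s(t)=r\min\{(t-s)^+,d\}$. Then
$$r(\cdot-s)^+=h_s\ \text{ on }[0,s+d],\qquad r(\cdot-s)^+-h_s=h_{s+d}\ \text{ on }[0,s+2d].$$
Apply (5.1) to the deterministic attacks $h_s$ and $h_{s+d}$. Given $\theta=s\in I$, the delay exceeds $d$ under $w=0$, and exceeds $2d$ under the informed attack $w=-h_\theta$. Each statement holds with probability $1-o(1)$, uniformly in $s$. Let $\nu(I)\uparrow1$. ∎

## 6. Small budgets and the transition at $H=1/2$

A small budget is useless to the blind adversary by Corollary 3.4. We now compute its value to the other three. Put $y_H=2^{-1/(2-2H)}$, so that $E_{y_H}(0)=1/2$. For $H<1/2$, let
$$k_*(t)=\mathbf 1_{\{t<1\}}\,(2-2H)\,\beta\int_{\max(t,0)}^1u^\beta(u-t)^{\beta-1}du,\qquad m_0=\max k_*,\qquad m_1=k_*(y_H).$$
For $H>1/2$, let
$$\alpha_H=\frac{\Gamma(H)}{\sqrt\pi\,H\,\Gamma(H-\frac12)},\qquad\Theta_H=\Gamma(2H)\,\Gamma(\tfrac32-H)^2\,\alpha_H^{2H-1}.$$

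**Theorem 6.1.** *As $\varepsilon\downarrow0$, the relative price $\varphi_{\mathsf a}(\varepsilon)-1$ is asymptotic to the following.*

| | $H<1/2$ | $H=1/2$ | $H>1/2$ |
|---|---|---|---|
| informed | $\dfrac{m_0}{1-H}\,\varepsilon$ | $2\varepsilon$ | $\dfrac{\Theta_H}{2-2H}\,\varepsilon^{2-2H}$ |
| causal | $\dfrac{m_0+m_1}{1-H}\,\varepsilon$ | $4\varepsilon$ | $\dfrac{\Theta_H}{2-2H}\,\varepsilon^{2-2H}$ |
| clairvoyant | $\dfrac{2m_0}{1-H}\,\varepsilon$ | $4\varepsilon$ | $\dfrac{\Theta_H}{2-2H}\,(2\varepsilon)^{2-2H}$ |

*Moreover, $0<m_1<m_0$. In particular, $\varphi_{\mathsf{ca}}\equiv\varphi_{\mathsf{cl}}$ if and only if $H=1/2$.*

*Proof.* The case $H=1/2$ follows from Example 3.6. Otherwise, write $R(\mu)=1-E_1(\mu)$ for the energy removed by $\mu$.

*Step 1: reduction to horizon one.* Let $1<x<\varphi_{\mathsf a}(\varepsilon)$. Lemma 3.2(i) and dilation by $1/x$ give an admissible plan $(f_0,f_1,y)$ with horizon $1$, budget $\varepsilon$ and $f_i\in C_c^\infty$, such that
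$$1-x^{2H-2}\le R(f_0+f_1),\qquad E_{y,1}(f_0+f_1)\le\tfrac12.\tag{6.1}$$
We have $E_{y',1}(0)>1/2$ for every $y'<y_H$. Lower semicontinuity therefore forces $y\ge y_H-o(1)$ as $\varepsilon\to0$. Thus $f_0=0$ in the informed case, and $f_0$ vanishes to the left of $y_H-o(1)$ in the causal case.

Conversely, fix $\delta\in(0,1)$. Consider admissible plans with horizon $1$ and budget $(1-\delta)\varepsilon$, for which $0<R\to0$ and $\limsup E_{y,1}<1/2$. For small $\varepsilon$, dilation by $(1-R)^{-1/(2-2H)}$ makes them deceptive with budget $\varepsilon$. This gives
$$\varphi_{\mathsf a}(\varepsilon)-1\ge(1+o(1))\frac R{2-2H}.\tag{6.2}$$
For informed and clairvoyant plans we may take $y=1$. Since $\delta$ is arbitrary, it remains to find the largest $R$ to first order.

*Step 2: $H<1/2$.* The function $k_*$ is continuous and nonnegative, and it vanishes at infinity. Fubini's theorem gives
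$$R(f)=2\int k_*f\,dt-\|Af\|^2_{L^2(-\infty,1)},\qquad f\in C_c^\infty.\tag{6.3}$$
For $1/2\le t<1$,
$$\frac{k_*'(t)}{(2-2H)\beta}=-(1-t)^{\beta-1}+\beta\int_0^{1-t}(t+u)^{\beta-1}u^{\beta-1}du<(1-t)^{\beta-1}\big(t^{\beta-1}(1-t)-1\big)<0.$$
Since $y_H>1/2$, we conclude that $m_1=\max_{[y_H,\infty)}k_*$ and $0<m_1<m_0$.

By (6.3), the quantity $R(f_0+f_1)$ in (6.1) is at most
$$2\varepsilon m_0,\qquad2\varepsilon(m_0+m_1+o(1)),\qquad4\varepsilon m_0$$
in the informed, causal and clairvoyant cases, respectively.

To approach these bounds, use multiples of fixed smooth probability densities concentrated near a maximizer of $k_*$. In the causal case, instead fix $y$ slightly above $y_H$ and concentrate $f_0$ just to the right of $y$. Then $E_{y,1}\to1-y^{2-2H}<1/2$. In each case the quadratic term in (6.3) is $O(\varepsilon^2)$. The first column follows from (6.1) and (6.2).

*Step 3: an attack for $H>1/2$.* Put $\gamma=H-1/2$, and let $(-\partial^2)^\gamma$ be the operator with multiplier $|\xi|^{2\gamma}$. We use the classical Green function of this operator on $(-1,1)$ [2, 3]. The function
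$$G(t)=\frac{|t|^{2\gamma-1}}{4^\gamma\Gamma(\gamma)^2}\int_0^{t^{-2}-1}\frac{z^{\gamma-1}}{\sqrt{1+z}}\,dz=\frac2{4^\gamma\Gamma(\gamma)^2}\int_{|t|}^1(z^2-t^2)^{\gamma-1}dz,$$
extended by zero for $|t|\ge1$, satisfies $(-\partial^2)^\gamma G=\delta_0$ on $(-1,1)$. Integrating first in $t$ and using the duplication formula, we find that $v=\Gamma(2H)G$ is an even probability density with $\int|t|v(t)\,dt=\alpha_H$.

Let $u$ be the distribution function of $v$, and put $\Psi=(-\partial^2)^\gamma u$. Then $\Psi$ is the convolution of $v$ with a positive multiple of $\operatorname{sgn}(t)|t|^{-2\gamma}$. It is therefore odd, continuous away from $0$, and positive and decreasing on $[1,\infty)$. Since $\Psi'=\Gamma(2H)\delta_0$ on $(-1,1)$,
$$\Psi=\tfrac12\Gamma(2H)\operatorname{sgn}\ \text{ on }(-1,1),\qquad|\Psi|\le\tfrac12\Gamma(2H),\qquad\Psi(t)=O(|t|^{-2\gamma}).\tag{6.4}$$

Set $u_\ell(t)=u(t/\ell)$ and $F_\ell=\mathbf 1_{(0,\infty)}-u_\ell$. The function $F_\ell$ is supported in $[-\ell,\ell]$, has the sign of $t$, and satisfies $\|F_\ell\|_{L^1}=\alpha_H\ell$. It has bounded variation and $\gamma<1/2$, so $P=\|AF_1\|^2$ is finite. By scaling, $\|AF_\ell\|^2=P\ell^{1-2\gamma}$.

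For compactly supported $f$ of bounded variation,
$$\int Au_\ell\,Af\,dt=n_H^2\,\ell^{-2\gamma}\int\Psi(t/\ell)f(t)\,dt.\tag{6.5}$$
To see this, apply Parseval's identity to $u_\ell\mathbf 1_{(-\infty,N)}$. The truncation changes both sides by $O(N^{-2\gamma})$, and we let $N\to\infty$.

Since $A\lambda=Au_\ell+AF_\ell$,
$$R(F_\ell)=\int_{-\infty}^1\big((AF_\ell)^2+2Au_\ell\,AF_\ell\big)\,dt.$$
For $t\ge1$ and small $\ell$, we have $Au_\ell=O(t^{-\gamma})$ and $AF_\ell=O(\ell t^{-1-\gamma})$. Extending the integral to $\mathbb R$ thus changes it by $O(\ell)$. With $m=n_H^2\Gamma(2H)$, equations (6.4) and (6.5) give
$$R(F_\ell)=(P+m\alpha_H)\,\ell^{1-2\gamma}+O(\ell).\tag{6.6}$$

*Step 4: optimality for $H>1/2$.* Let $\zeta$ equal $1$ on $(-\infty,1-\ell]$, vanish on $[1,\infty)$, and be linear in between. Put $\psi=\zeta Au_\ell$. For $f\in C_c^\infty$, the inequality $E_1(f)\ge2\langle\psi,A(\lambda-f)\rangle-\|\psi\|^2$ reads
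$$R(f)\le\|A\lambda-\psi\|^2_{L^2(-\infty,1)}+2\langle\psi,Af\rangle.$$
The first term is at most $P\ell^{1-2\gamma}+O(\ell)$.

For the second, write $\psi=Au_\ell-h$. The function $h=(1-\zeta)Au_\ell$ is bounded uniformly for small $\ell$ and has Lipschitz constant $O(1/\ell)$. By the Marchaud form of the fractional derivative,
$$\int h\,Af\,dt=\text{const}\cdot\int f(t)\int_0^\infty\frac{h(t)-h(t+z)}{z^{1+\gamma}}\,dz\,dt=O\big(\ell^{-\gamma}\|f\|_{L^1}\big).$$

Now let $f_0,f_1\in C_c^\infty\cap\mathcal M_\varepsilon$, with $f_0$ supported in $[y_H/2,\infty)$. On that half-line, $\ell^{-2\gamma}\Psi(t/\ell)=O(1)$. Using (6.4) and (6.5), we obtain
$$R(f_0+f_1)\le P\ell^{1-2\gamma}+m\varepsilon\ell^{-2\gamma}+O(\ell+\varepsilon\ell^{-\gamma}).\tag{6.7}$$
By Lemma 2.2, the right side also bounds $1-\rho(\varepsilon)$. When $\ell$ is proportional to $\varepsilon$, the error term is $o(\varepsilon^{1-2\gamma})$. At $\ell=\varepsilon/\alpha_H$, the bound matches (6.6).

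To evaluate the constant, take $\ell=z\varepsilon/\alpha_H$ in (6.7) and compare with (6.6) at $\ell=\varepsilon/\alpha_H$. Letting $\varepsilon\to0$ gives
$$P+m\alpha_H\le Pz^{1-2\gamma}+m\alpha_Hz^{-2\gamma}\qquad\text{for all }z>0.$$
The derivative of the right side must vanish at $z=1$, so $(1-2\gamma)P=2\gamma m\alpha_H$. Hence
$$P+m\alpha_H=\frac{m\alpha_H}{2-2H},\qquad\text{and}\qquad1-\rho(\varepsilon)\sim\Theta_H\,\varepsilon^{2-2H}.$$

By Step 1, this gives the informed entry. With $2\varepsilon$ in place of $\varepsilon$, it gives the clairvoyant entry. Since (6.7) allows the late perturbation $f_0$, the causal entry is no larger than the informed one. The reverse inequality is Lemma 3.2(ii). ∎

The proof also locates the attack. For $H<1/2$, a small budget is best spent near the peak of the bounded filter $k_*$. For $H>1/2$, it is best spent rounding off the corner of the signal at $\theta$. A causal adversary can recognize a promising noise excursion only after that corner has passed, which is why watching the noise adds nothing at leading order.

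## 7. Conclusion

The first-order price of a total variation adversary is governed by two energies: that of the disguised change, and the part of it that remains after the adversary commits to a location. The second energy produces the free budget in the problem of Wang and Chakraborty, and it separates the causal adversary from the clairvoyant one whenever the noise has memory. These results concern small noise. The exact minimax rule at a fixed noise level remains open.
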